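\documentclass[10pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Drift estimation from one snapshot]{SPACE-CONSISTENT DRIFT ESTIMATION FROM ONE STATIONARY SNAPSHOT OF THE HEAT EQUATION WITH A KNOWN FRACTIONAL L\'EVY NOISE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The drift parameter of the stochastic heat equation on a torus is estimated from $N$ Fourier coordinates of the stationary solution at a single time. The noise is a fractional integral, with parameter $H\in(0,1)$, of a space-time L\'evy white noise. Its law is known and is arbitrary, apart from the existence of a non-trivial stationary solution. For $H\neq1/2$, an explicit minimum-contrast estimator has quadratic risk at most $C/N$ on compact parameter intervals. For $H=1/2$, a contrast based on sparse approximation has risk at most $C(\log N)^3/N$, even under Poisson noise. The constants do not depend on the L\'evy noise. A minimax lower bound $c/N$ holds for every conditionally Gaussian L\'evy noise. In comparison, the weighted minimum-contrast estimator is inconsistent for every non-Gaussian noise of this type with finite variance. For $H=1/2$ and an unknown initial condition of moderate growth, consistent estimation is possible if and only if the noise is not compound Poisson.
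\end{abstract}

\maketitle

\section{Introduction}

In the spectral approach to inference for stochastic partial differential equations, the time horizon is fixed and the number $N$ of observed Fourier coordinates grows. For the drift parameter of a linear parabolic equation with additive noise, the main methods are the following.
\begin{itemize}
\item Maximum likelihood was developed for Wiener noise in \cite{HR} and for fractional Brownian noise with $H\ge1/2$ in \cite{CLP}. Discrete sampling is treated in \cite{PR,CDK}.
\item The weighted minimum-contrast estimator (weighted MCE) of K\v r\'i\v z \cite{Kriz} covers every $H\in(0,1)$. It converges at the rate $N^{-1/2}$ even from the solution at one time, which we call a snapshot.
\item A pathwise least-squares estimator for fractional Brownian noise is given in \cite{KS}.
\end{itemize}
Related results for observations in physical space are in \cite{HT,MT}.

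All these works assume Gaussian noise. In \cite{Kriz} the rate $N^{-1/2}$ comes from independence and self-similarity, which make the normalized coordinates of a snapshot an i.i.d.\ sample. It is conjectured there that this rate is optimal, and extensions to other self-similar models are suggested. We ask whether the rate belongs to the Gaussian noise or to the equation itself.

The natural class for this question consists of the L\'evy white noises and their fractional integrals. Poisson forcing already appears in Walsh's model of a neuron \cite{Walsh}; see \cite{DH,LD,Marq} for later developments. Once the noise has jumps, each jump moves all coordinates together, and in general there is no self-similarity. For Poisson noise the snapshot is a smooth function, and its high coordinates are dominated by the last impulse. Drift estimation for L\'evy-driven systems has been studied with a growing time horizon (see e.g.\ \cite{DJ}), but we know of no earlier space-consistent estimator from a snapshot under pure-jump noise.

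We show that the Gaussian rate nevertheless persists, at worst with a logarithmic loss. Consider the heat equation on a torus with any noise of this class for which a non-trivial stationary solution exists. Let $R_N$ be the minimax quadratic risk from one stationary snapshot, over a compact interval of drift values.
\begin{itemize}
\item If $H\ne1/2$, then $R_N\le C/N$ (Theorem \ref{thm:frac}).
\item If $H=1/2$, then $R_N\le C(\log N)^3/N$ (Theorem \ref{thm:white}).
\item If the noise is conditionally Gaussian, then $R_N\ge c/N$ for every $H$ (Theorem \ref{thm:lower}).
\end{itemize}
None of the constants depends on the L\'evy noise. Thus, for $H\neq1/2$, fractional Brownian noise is least favourable up to a constant factor, and every conditionally Gaussian noise has the same minimax rate. For symmetric noise, the first and third statements also hold on bounded domains.

The starting point is that self-similarity can be replaced by infinite divisibility. Up to a scalar factor, the snapshot is an $N$-dimensional L\'evy process evaluated at the reciprocal of the drift. The case $H=1/2$ then follows from a general result, Theorem \ref{thm:abstract}: one observation of a non-degenerate high-dimensional L\'evy process determines the time accurately if the jumps lie in a low-dimensional polynomial family.

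The results have the following limitations. As in \cite{Kriz}, the law of the noise, including $H$ and the intensities, must be known. Remark \ref{rem:cov} shows that its covariance alone is not enough. We do not know whether the logarithm at $H=1/2$ can always be removed, and the corresponding estimator is not claimed to be computationally efficient. Limit distributions are not studied.

Section \ref{sec:setting} introduces the model. The upper and lower bounds are proved in Section \ref{sec:stat}. Section \ref{sec:nonstat} treats unknown initial conditions, and Section \ref{sec:comp} contains the comparison with the weighted MCE.

\section{Initial setting}\label{sec:setting}

Let $\T^d=\R^d/2\pi\mathbb Z^d$ carry the uniform probability measure $dx$, and let $A$ be the Laplacian on functions with zero mean. For $k\in\mathbb Z^d\setminus\{0\}$ put $e_k(x)=\sqrt2\cos(k\cdot x)$ if the first non-zero entry of $k$ is positive, and $e_k(x)=\sqrt2\sin(k\cdot x)$ otherwise. We study
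\begin{equation}\label{eq:spde}
dX(t)=\alpha AX(t)\,dt+\Phi\,dL^H(t),\qquad Ae_k=-\theta_ke_k,\quad \Phi e_k=\sigma_ke_k,
\end{equation}
where $\theta_k=|k|^2$ and the $\sigma_k>0$ are known. The unknown $\alpha$ lies in $[\alpha_1,\alpha_2]$, where $0<\alpha_1<\alpha_2<\infty$.

Let $L$ be a L\'evy white noise on $\R\times\T^d$. Integrals against $L$ are understood as in \cite{RR}, so that $\E\exp(i\int f\,dL)=\exp(-\int\psi(f))$ with
\[
\psi(u)=-ib_0u+\tfrac12\sigma_0^2u^2+\int\bigl(1-e^{iuz}+iuz1_{|z|\le1}\bigr)\rho(dz).
\]
Put $\kappa=H-1/2$. The coordinates of the noise in \eqref{eq:spde} are
\[
L^H_k(t)=\frac1{\Gamma(1+\kappa)}\int_\R\int_{\T^d}\bigl[(t-s)_+^\kappa-(-s)_+^\kappa\bigr]e_k(x)\,L(ds,dx),
\]
where $r_+^\kappa=r^\kappa1_{r>0}$. For Gaussian $L$ these are independent fractional Brownian motions, up to a common factor. Define
\[
g(r)=\frac1{\Gamma(1+\kappa)}\Bigl(r^\kappa-\int_0^re^{-(r-u)}u^\kappa du\Bigr),\qquad
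g_*(r)=\begin{cases}\min(r^\kappa,r^{\kappa-1}),&\kappa\ne0,\\ e^{-r},&\kappa=0.\end{cases}
\]

\begin{Definition}
The noise is \emph{admissible} if $(\sigma_0,\rho)\neq(0,0)$ and the integrals
\begin{equation}\label{eq:stat}
z_k(t)=\sigma_k(\alpha\theta_k)^{-\kappa}\int_{-\infty}^t\int_{\T^d}g\bigl(\alpha\theta_k(t-s)\bigr)e_k(x)\,L(ds,dx)
\end{equation}
exist. The family $(z_k)$ is then called the \emph{stationary solution} of \eqref{eq:spde}.
\end{Definition}

This is the variation-of-constants formula, since $g(r)+\int_0^rg=r^\kappa/\Gamma(1+\kappa)$. Admissibility does not depend on $\alpha$ and is assumed throughout.

\begin{Example}
Every non-zero centred noise with finite variance is admissible for all $H$. For $H=1/2$, a non-deterministic noise is admissible as soon as $\int_{|z|>1}\log|z|\,\rho(dz)<\infty$. For $H\ne1/2$, symmetric stable noise of index $a$ is admissible when $a(3/2-H)>1$.
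\end{Example}

If $\kappa=0$, then $g=g_*$. If $\kappa\neq0$, then
\begin{equation}\label{eq:g}
g(r)\underset{r\to0}{\sim}\frac{r^\kappa}{\Gamma(1+\kappa)},\qquad g(r)\underset{r\to\infty}{\sim}\frac{r^{\kappa-1}}{\Gamma(\kappa)},\qquad |r^jg^{(j)}(r)|\le C_jg_*(r).
\end{equation}
Near zero this holds because $r^{-\kappa}g(r)$ is an entire function. At infinity it follows by solving $g'+g=r^{\kappa-1}/\Gamma(\kappa)$, and the derivatives of this equation, from $r=1$.

The size of the noise is measured by
\[
\psi_*(u)=\sigma_0^2u^2+\int\min(1,u^2z^2)\rho(dz),\qquad \Psi(\lambda)=\int_0^\infty\psi_*(\lambda g_*(r))\,dr .
\]
The function $\psi_*$ is positive and non-decreasing on $(0,\infty)$, and $\psi_*(au)\le a^2\psi_*(u)$ for $a\ge1$. Every $L$-integrable $f$ satisfies $\int\psi_*(f)<\infty$, see \cite{RR}. Hence $\Psi$ is finite, positive and continuous on $(0,\infty)$.

We observe $z_k(1)$ for $0<|k|\le K$, where $K\ge2$. The number of these coordinates is $N\asymp K^d$, and
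\[
R_N=\inf_{\hat\alpha}\sup_{\alpha\in[\alpha_1,\alpha_2]}\E(\hat\alpha-\alpha)^2 .
\]
Set $\tau=1/\alpha\in I:=[1/\alpha_2,1/\alpha_1]$. On $I$, the errors in $\tau$ and in $\alpha$ are comparable. Finally, put
\[
\xi_k=\theta_k^\kappa z_k(1)/\sigma_k,\qquad \mathbf g(s,x)=\bigl(g(\theta_ks)e_k(x)\bigr)_{0<|k|\le K}.
\]

\begin{Proposition}\label{prop:levy}
The vector $\xi$ has the law of $\tau^\kappa S_\tau$, where $S$ is the L\'evy process in $\R^N$ with exponent $u\mapsto\int_0^\infty\!\int\psi(\langle u,\mathbf g(s,x)\rangle)\,dx\,ds$. Its L\'evy measure $\nu$ is the image of $ds\,dx\,\rho(dz)$ under $(s,x,z)\mapsto z\,\mathbf g(s,x)$. Together with the Gaussian covariance $Q$, it satisfies
\begin{equation}\label{eq:ND}
\text{for every }u\ne0:\qquad \langle u,Qu\rangle>0\quad\text{or}\quad\nu\{v:\langle u,v\rangle\ne0\}=\infty .
\end{equation}
\end{Proposition}

\begin{proof}
Take $\alpha(1-s)$ as the new time variable in \eqref{eq:stat}. This multiplies the exponent by $\tau$ and gives the stated law. For all large $s$ no $g(\theta_ks)$ vanishes, so $\langle u,\mathbf g(s,\cdot)\rangle$ is a non-zero element of the span of the observed $e_k$. By compactness of the unit sphere, such functions are non-zero on sets whose measure is bounded below. This gives \eqref{eq:ND}.
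\end{proof}

Unless stated otherwise, the constants $c,C>0$ depend only on $d,H,\alpha_1,\alpha_2$.

\section{Estimation in stationary case}\label{sec:stat}

\subsection{Preliminaries}
We use five known facts. Here $\eta=\{v_i\}$ is a Poisson process on $\R^n$ with intensity $\mu$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\begin{enumerate}
\item[(P1)] \emph{Mecke formula} \cite[Ch.~4]{LP}. For $f\ge0$, $\E\sum_if(\eta\setminus v_i,v_i)=\E\int f(\eta,v)\mu(dv)$. The analogous formula holds for ordered pairs of distinct points.

\item[(P2)] \emph{Poincar\'e inequality} (\cite{Chen}, \cite[Ch.~18]{LP}). Let $S$ be a L\'evy process with Gaussian covariance $Q$ and L\'evy measure $\nu$. For bounded Lipschitz $f$,
\[
\var f(S_\tau)\le\tau\|Q\|\operatorname{Lip}(f)^2+\tau\,\E\int\bigl(f(S_\tau+v)-f(S_\tau)\bigr)^2\nu(dv).
\]

\item[(P3)] \emph{Matrix Chernoff bound} \cite[Thm.~5.1.1]{Tropp}. If $\mu$ is carried by the unit ball, then $\E\|\sum_iv_iv_i^\top\|\le2\|\int vv^\top\mu(dv)\|+\log n$. This Poisson version follows by conditioning on the number of points and by monotone convergence.

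\item[(P4)] \emph{Small balls} \cite[Cor.~2.4]{RV}. Let $W=\sum_i\varepsilon_iw_i\in\R^n$, where the $\varepsilon_i$ are independent symmetric signs or standard normal variables and $\sum_iw_iw_i^\top=\mathrm{Id}$. Then $\PP(|W-y|<\sqrt n/2)\le2e^{-c_2n}$ for every $y$, with an absolute constant $c_2>0$. Infinite sums are covered by Fatou's lemma.

\item[(P5)] \emph{Sign patterns} (\cite{Warren}, \cite[Prop.~5.5]{Alon}). A list of $q\ge p$ real polynomials of degree at most $D$ in $p$ variables takes at most $(8eDq/p)^p$ sign patterns in $\{-,0,+\}^q$.
\end{enumerate}

\subsection{Noise with memory}\label{sec:frac}
The first estimator works under the condition
\begin{equation}\label{eq:S}
\Psi(a\lambda)\le C_*a^\beta\Psi(\lambda)\qquad(0<a\le1,\ \lambda>0)
\end{equation}
for some $\beta,C_*>0$. This one-sided substitute for self-similarity is automatic when the noise has memory.

\begin{Lemma}\label{lem:S}
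If $H\ne1/2$, every admissible noise satisfies \eqref{eq:S} with $C_*=1$ and $\beta=1/(1-\kappa)$.
\end{Lemma}

\begin{proof}
Write $a=R^{\kappa-1}$ with $R\ge1$. Then $ag_*(r)\le g_*(Rr)$, so $\Psi(a\lambda)\le\Psi(\lambda)/R$.
\end{proof}

Under \eqref{eq:S} we can choose $\lambda=\lambda_K$ with $\Psi(\lambda)=K^{d+2}$. Fix a smooth non-zero function $\varphi\ge0$ supported in $[1/2,1]$. Filter the snapshot and form its spatial empirical characteristic function:
\[
U(y)=\lambda K^{-d}\sum_k\varphi(|k|/K)\,\xi_ke_k(y),\qquad \hat\chi(u)=\int_{\T^d}e^{iuU(y)}dy .
\]
Empirical characteristic functions were used for fractional stable motions in \cite{MOP}. By translation invariance, $\chi_\tau(u)=\E e^{iuU(y)}$ does not depend on $y$. With $c_0=\inf\{|\chi_\tau(u)|:\tau\in I,\ 0\le u\le1\}$, define
\[
Y=-\int_0^1\log\max(|\hat\chi(u)|,c_0)\,du,\qquad \gamma(\tau)=-\int_0^1\log|\chi_\tau(u)|\,du .
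\]
The average over $u$ serves to make $\gamma$ increasing for every noise. The estimator is
\begin{equation}\label{eq:est1}
\hat\alpha_N=1/\hat\tau,\qquad \hat\tau\in\operatorname*{argmin}_{\tau\in I}|Y-\gamma(\tau)|.
\end{equation}

\begin{Theorem}\label{thm:frac}
Let $H\ne1/2$. For every admissible noise,
\[
\sup_{\alpha\in[\alpha_1,\alpha_2]}\E(\hat\alpha_N-\alpha)^2\le C/N .
\]
The same holds for $H=1/2$ under \eqref{eq:S}, with $C$ depending also on $\beta$ and $C_*$.
\end{Theorem}

\begin{proof}
We may assume that $K$ exceeds a constant depending on $d$ and $\varphi$.

\emph{Step 1: localization.} By Proposition \ref{prop:levy}, the field $U$ has the law of
\[
y\mapsto\lambda\tau^\kappa\int_0^\infty\!\!\int p(K^2s,y-x)\,L_\tau(ds,dx),
\]
where $L_\tau$ is a L\'evy white noise with exponent $\tau\psi$ and
\[
p(r,x)=K^{-d}\sum_km_r(k/K)\cos(k\cdot x),\qquad m_r(w)=\varphi(|w|)g(r|w|^2).
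\]
The derivatives of $m_r$ of order $j$ are bounded by $C_jg_*(r/8)$. This follows from \eqref{eq:g}, or directly if $\kappa=0$. Poisson summation gives, for every $j$,
\begin{equation}\label{eq:p}
|p(r,x)|\le C_jg_*(r/8)(1+K|x|)^{-j},
\end{equation}
where $|x|$ is the distance to $0$ in $\T^d$.

For $r$ outside a fixed interval $[r_1,r_2]\subset(0,\infty)$, the function $g(r|w|^2)$ has one sign on $1/2\le|w|\le1$ and has modulus at least $cg_*(r)$ there. Hence $|p(r,x)|\ge cg_*(r)$ for such $r$ and for $|x|\le1/K$. The values of $g_*$ on $[r_1,r_2]$ are comparable with those on $[r_2,r_2+1]$, so omitting $[r_1,r_2]$ changes $\Psi$ by a bounded factor.

Put $J(x)=\int_0^\infty\psi_*(\lambda p(r,x))\,dr$. These bounds and \eqref{eq:S}, with $j\beta\ge2d+2$, yield
\[
cK^{d+2}1_{|x|\le1/K}\le J(x)\le CK^{d+2}(1+K|x|)^{-2d-2}.
\]
Consequently
\begin{equation}\label{eq:J}
c\le K^{-2}\int J\,dx\le C,\qquad K^{-2}\Bigl(\int\sqrt J\,dx\Bigr)^2\le CK^{-d}.
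\end{equation}

\emph{Step 2: fluctuations.} We have
\[
\chi_\tau(u)=\exp\Bigl(-\tau K^{-2}\iint\psi\bigl(u\lambda\tau^\kappa p(r,x)\bigr)\,dx\,dr\Bigr).
\]
Since $\operatorname{Re}\psi\le2\psi_*$, \eqref{eq:J} gives $c_0\ge c$. For real $a,a'$,
\begin{align*}
|\psi(a-a')-\psi(a)-\psi(-a')|&\le\sigma_0^2|aa'|+\int|e^{iaz}-1||e^{ia'z}-1|\rho(dz)\\
&\le4\sqrt{\psi_*(a)\psi_*(a')}.
\end{align*}
The map $w\mapsto e^{-w}$ is $1$-Lipschitz on $\operatorname{Re}w\ge0$. The Cauchy--Schwarz inequality in $r$ therefore gives
\[
\bigl|\E e^{iu(U(y)-U(y'))}-|\chi_\tau(u)|^2\bigr|\le CK^{-2}\int\sqrt{J(y-x)J(y'-x)}\,dx .
\]
Integrating over $y,y'$ and using \eqref{eq:J}, we get $\E|\hat\chi(u)-\chi_\tau(u)|^2\le C/N$ for $0\le u\le1$. Thus $\E(Y-\gamma(\tau))^2\le C/N$.

\emph{Step 3: inversion.} Let $\omega(a)=1-\sin(a)/a$ and $\bar\psi(a)=\sigma_0^2a^2/6+\int\omega(az)\rho(dz)$. Then
\[
\gamma(\tau)=\tau K^{-2}\iint\bar\psi\bigl(\lambda\tau^\kappa p(r,x)\bigr)\,dx\,dr .
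\]
This function is continuous. It is at least $c$ on $I$, by \eqref{eq:J} and $\omega(a)\asymp\min(1,a^2)$.

For $a>0$ we have $a\omega'(a)=1-\cos a-\omega(a)$, and hence
\[
-\omega(a)\le a\omega'(a)\le2\omega(a).
\]
The right inequality is the classical bound $3\sin a/(2+\cos a)\le a$, in which the difference of the two sides has derivative $(1-\cos a)^2/(2+\cos a)^2$. Thus $a\bar\psi(a)$ is non-decreasing and $\bar\psi(a)/a^2$ is non-increasing on $(0,\infty)$. For $\tau'>\tau$ it follows that
\[
\gamma(\tau')/\gamma(\tau)\ge(\tau'/\tau)^{\min(1-\kappa,\,1+2\kappa)} .
\]
The exponent is positive, so $\gamma(\tau')-\gamma(\tau)\ge c(\tau'-\tau)$ on $I$. Hence $|\hat\tau-\tau|\le C|Y-\gamma(\tau)|$, and Step 2 completes the proof.
\end{proof}

\begin{Remark}
For $H=1/2$, condition \eqref{eq:S} holds for stable noise, for normal inverse Gaussian noise, and for every noise with $\sigma_0>0$ and finite variance. It fails for Poisson and gamma noise, where $\Psi$ grows like a power of $\log\lambda$. These noises require a different method.
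\end{Remark}

\subsection{Noise that is white in time}\label{sec:white}
For $H=1/2$ the snapshot has the law of $S_\tau$, so the task is to estimate the time of a L\'evy process from one observation.

\begin{Theorem}\label{thm:abstract}
Let $S$ be a L\'evy process in $\R^n$ satisfying \eqref{eq:ND}. Suppose that $\nu$ is carried by a set $\mathcal D=\pi(\R^m)$, where $\pi$ is a polynomial map of degree at most $D$, $m,D\ge1$, and $\mathcal D$ is closed under multiplication by real scalars. Put $\ell=m\log(3Dn)$. For every $\tau_*>0$ there is a measurable map $\tilde\tau:\R^n\to[0,\tau_*]$ with
\[
\sup_{0<\tau\le\tau_*}\E\bigl(\tilde\tau(S_\tau)-\tau\bigr)^2\le C\tau_*^2\,\frac{\ell^3}{n},
\]
where $C$ is an absolute constant.
\end{Theorem}

The contrast will count the jumps needed to explain the observation. The accuracy of the explanation is measured in a norm adapted to the noise, which plays the role of the weights in \cite{Kriz}. This norm is a version, for L\'evy measures, of Maronna's scatter matrix \cite{Mar}.

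\begin{Lemma}\label{lem:iso}
Under \eqref{eq:ND}, for every $\delta>0$ there is a positive definite matrix $B$ with
\[
Q+\int\frac{vv^\top}{1+\langle v,Bv\rangle}\,\nu(dv)=\delta B^{-1}.
\]
\end{Lemma}

\begin{proof}
Choose $R$ with $\nu(|v|>R)\le\delta/2$. The equation says that $B$ is a critical point of
\[
\Theta(B)=\tr(QB)+\int\bigl[\log(1+\langle v,Bv\rangle)-1_{|v|>R}\log(1+|v|^2)\bigr]\nu(dv)-\delta\log\det B,
\]
which is finite and differentiable on positive definite matrices. Let $b_-\le b_+$ be the extreme eigenvalues of $B$, and let $u$ be a unit eigenvector for $b_+$. For $|v|>R$ the integrand is at least $-\log^+(1/b_-)$. Hence
\[
\Theta(B)\ge\frac\delta2\log^+\frac1{b_-}+\Bigl[b_+\langle u,Qu\rangle+\int_{|v|\le R}\log(1+b_+\langle u,v\rangle^2)\nu(dv)\Bigr]-\delta n\log^+b_+ .
\]
As $b_+\to\infty$, the bracket divided by $\log b_+$ tends to infinity uniformly in $u$. To see this, pass to a convergent sequence of unit vectors and use Fatou's lemma and \eqref{eq:ND}. So the sublevel sets of $\Theta$ are compact, and a minimizer exists.
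\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abstract}]
All constants in this proof are absolute. Step 2 fixes a small constant $c_1$ and then a large constant $C_1\ge2/c_1$. We may assume $n\ge C_1\ell$, since the assertion is otherwise trivial. Set
\[
M=\lfloor c_1n/\ell\rfloor,\qquad \delta=\frac{M}{8\tau_*n},\qquad T=\frac{32}\delta\ge\tau_* .
\]
Apply the linear map $B^{1/2}$ from Lemma \ref{lem:iso}, which preserves $m$ and $D$. In the new coordinates,
\begin{equation}\label{eq:iso}
Q+\int\frac{vv^\top}{1+|v|^2}\nu(dv)=\delta\,\mathrm{Id},\qquad \tr Q+\int\min(1,|v|^2)\nu(dv)\le2\delta n .
\end{equation}
Let $b$ be the drift of $S$ for the truncation $|v|\le1$. Let $V_j=\R b+\mathcal D+\dots+\mathcal D$, with $j\ge0$ copies of $\mathcal D$, and define
\[
F(x)=\min\Bigl\{M,\ \min_{j\ge0}\bigl(j+\dist(x,V_j)^2\bigr)\Bigr\},\qquad f(s)=\E F(S_s).
\]
This is a truncated penalized least-squares criterion of the kind used in model selection \cite{BM}.

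The function $F$ is $2\sqrt M$-Lipschitz, and $|F(x+v)-F(x)|\le1$ for $v\in\mathcal D$. Moreover, for each $x$ there is $y$ with $|y|\le\sqrt M$ and
\begin{equation}\label{eq:semi}
F(x+w)-F(x)\le2\langle y,w\rangle+|w|^2\qquad(w\in\R^n).
\end{equation}
Take $y=0$ if $F(x)=M$. Otherwise take $x$ minus a nearest point of $\overline{V_j}$, for a minimizing $j$.

\emph{Step 1: $f(s)\le M/4$ for $s\le\tau_*$.} In the L\'evy--It\^o decomposition of $S_s$, the drift and the $j$ jumps of norm greater than $1$ add up to a point of $V_j$. The remainder has second moment $s\tr Q+s\int_{|v|\le1}|v|^2\nu(dv)$. By \eqref{eq:iso}, $f(s)\le2s\delta n\le M/4$.

\emph{Step 2: $f(s)\ge M/2$ for $s\ge T$.} Let $S'$ be an independent copy of $S$, and put $W=S_s-S'_s$. If $F(x)<M$, then $\dist(x,V_M)<\sqrt M$. Hence
\begin{equation}\label{eq:sym}
\PP(F(S_s)<M)^2\le\PP\bigl(\dist(W,V_{2M})<2\sqrt M\bigr).
\end{equation}
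It suffices to bound the right side by $1/4$.

In law, $W$ is the sum of an $\mathcal N(0,2sQ)$ vector and $\sum_i\varepsilon_iv_i$. Here $\{v_i\}$ is a Poisson process with intensity $2s\nu$, and the $\varepsilon_i$ are independent signs. Given $\{v_i\}$, the covariance of $W$ is
\[
\Sigma=2sQ+\sum_iv_iv_i^\top\ \succeq\ \Sigma_0:=2sQ+\sum_i\frac{v_iv_i^\top}{1+|v_i|^2}.
\]
By \eqref{eq:iso}, $\E\Sigma_0=2s\delta\,\mathrm{Id}$ and
\[
\E\|\Sigma_0-\E\Sigma_0\|_F^2=2s\int\frac{|v|^4}{(1+|v|^2)^2}\nu(dv)\le2s\delta n .
\]
The expected number of eigenvalues of $\Sigma_0$ below $s\delta$ is therefore at most $2n/(s\delta)\le n/16$. So, with probability at least $7/8$, the matrix $\Sigma$ has at least $n'=\lceil n/2\rceil$ eigenvalues not smaller than $1$.

Condition on such a configuration $\{v_i\}$. There is an $n'\times n$ matrix $\Lambda$ with $\|\Lambda\|\le1$ and $\Lambda\Sigma\Lambda^\top=\mathrm{Id}$. With conditional probability at least $15/16$ we have $|\Lambda W|\le4\sqrt{n'}$. Suppose that this holds together with the event on the right of \eqref{eq:sym}. If $c_1\le1/512$, then $\Lambda W$ is within $\sqrt{n'}/8$ of the set
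\[
E=\{x\in\Lambda V_{2M}:|x|\le5\sqrt{n'}\}.
\]

Partition $\R^{n'}$ into half-open cubes of side $1/4$. The set $\Lambda V_{2M}$ is the image of a polynomial map $P$ of degree at most $D$ in $2mM+1$ variables. The cube containing a point of $E$ is determined by the signs of the polynomials $P_i-j/4$, where $i\le n'$ and $|j|\le20\sqrt{n'}+1$. There are at most $43n^2$ of them. By (P5), the number of cubes meeting $E$ is at most
\[
(344\,eDn^2)^{2mM+1}\le e^{CM\ell}\le e^{Cc_1n}.
\]
The vector $\Lambda W$ lies at distance less than $\sqrt{n'}/2$ from the centre of one of these cubes. Applying (P4) to each centre, we bound the right side of \eqref{eq:sym} by
\[
\tfrac18+\tfrac1{16}+2e^{Cc_1n-c_2n/2}.
\]
This is at most $1/4$ when $c_1$ is small and $C_1$ is large.

\emph{Step 3: an energy bound.} Put
\[
\mathcal E(s)=4M\delta+\E\int\bigl(F(S_s+v)-F(S_s)\bigr)^2\nu(dv).
\]
We claim that
\begin{equation}\label{eq:energy}
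s\,\mathcal E(s)\le Cn\qquad(0<s\le2T).
\end{equation}
The region $|v|>1$ contributes at most $2\delta n$ to the integral. On $|v|\le1$ we treat the two signs of the increment separately, using $\int_{|v|\le1}vv^\top\nu(dv)\preceq2\delta\,\mathrm{Id}$.

By \eqref{eq:semi}, the squared positive part is at most $8\langle y,v\rangle^2+2|v|^2$, with $y$ independent of $v$. Its integral is at most $16M\delta+4\delta n$.

For the negative part, let $v_i$ now denote the jumps of norm at most $1$ up to time $s$. By (P1), \eqref{eq:semi} and (P3),
\begin{align*}
s\,\E\int_{|v|\le1}\bigl(F(S_s)-F(S_s+v)\bigr)_+^2\nu(dv)&=\E\sum_i\bigl(F(S_s-v_i)-F(S_s)\bigr)_+^2\\
&\le8M\,\E\Bigl\|\sum_iv_iv_i^\top\Bigr\|+4s\delta n\\
&\le8M(4s\delta+\log n)+4s\delta n .
\end{align*}
Since $s\delta\le64$, $M\le n$ and $M\log n\le n$, \eqref{eq:energy} follows.

\emph{Step 4: the estimator.} Steps 1 and 2 compare only distant times. To turn them into a local statement, we add independent noise to the observation and average over its duration:
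\[
F_s(x)=\E F(x+S'_s),\qquad G(x)=\int_0^TF_s(x)\,ds .
\]
Then $\tilde\gamma(\tau):=\E G(S_\tau)=\int_\tau^{\tau+T}f(s)\,ds$. As $f$ is continuous,
\[
\tilde\gamma'(\tau)=f(\tau+T)-f(\tau)\ge M/4\qquad(0\le\tau\le\tau_*).
\]
By (P2), Jensen's inequality and \eqref{eq:energy},
\[
\var F_s(S_\tau)\le\tau\,\mathcal E(\tau+s)\le Cn\tau_*/s\qquad(0<s\le T).
\]
Minkowski's inequality gives $\var G(S_\tau)\le Cn\tau_*T$. Define
\begin{equation}\label{eq:est2}
\tilde\tau(x)=\operatorname*{argmin}_{0\le\tau\le\tau_*}|G(x)-\tilde\gamma(\tau)| .
\end{equation}
Its quadratic risk is at most $16M^{-2}\var G(S_\tau)\le C\tau_*^2n^2/M^3\le C\tau_*^2\ell^3/n$.
\end{proof}

For later use, note that $G$ is $2T\sqrt M$-Lipschitz. In the original coordinates this gives
\begin{equation}\label{eq:lip}
|\tilde\tau(x)-\tilde\tau(x')|\le C\tau_*n\,\|B\|^{1/2}|x-x'| .
\end{equation}

\begin{Theorem}\label{thm:white}
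Let $H=1/2$. For every admissible noise, $R_N\le C(\log N)^3/N$.
\end{Theorem}

\begin{proof}
Let $k^0\in\mathbb Z^d$ have non-negative entries. Consider the block of $n=2h^d$ coordinates
\begin{equation}\label{eq:block}
k=\pm(k^0+j),\qquad j\in\{1,\dots,h\}^d .
\end{equation}
Up to factors $\pm\sqrt2$, the coordinates of a jump $z\mathbf g(s,x)$ on this block are the real and imaginary parts of
\[
ze^{-|k^0+j|^2s+i(k^0+j)\cdot x}=\zeta_0\,\zeta_1^{j_1}\cdots\zeta_d^{j_d}\,w^{|j|^2},
\]
where $\zeta_0=ze^{-|k^0|^2s+ik^0\cdot x}$, $\zeta_l=e^{-2k_l^0s+ix_l}$ and $w=e^{-s}$. Let $\zeta_0,\dots,\zeta_d$ range over $\mathbb C$ and $w$ over $\R$. This defines a set $\mathcal D$ as in Theorem \ref{thm:abstract}, with $m=2d+3$ and $D\le1+dh+dh^2$. Condition \eqref{eq:ND} passes to subvectors.

Take $\tau_*=1/\alpha_1$ and project $\tilde\tau$ onto $I$. The reciprocal of the result has risk at most $C(\log n)^3/n$, whatever $k^0$ is. Now choose $k^0=0$ and $h=\lfloor K/\sqrt d\rfloor$; the assertion is trivial if $h=0$.
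\end{proof}

\begin{Remark}
The risk bounds are summable along $K=2^j$. Rounding $K$ down to a power of two therefore gives strongly consistent estimators. In particular, for every $H$ and every admissible noise, the laws of the full stationary snapshot for distinct values of $\alpha$ are mutually singular.
\end{Remark}

\subsection{Optimality of the rate}
Call $L$ \emph{conditionally Gaussian} if $b_0=0$ and $\rho=\int\mathcal N(0,w^2)\rho_0(dw)$ for some measure $\rho_0$ on $(0,\infty)$. Such laws are also said to be of type G. The class contains Gaussian noise and compound Poisson noise with centred normal jumps. It also contains the symmetric stable, variance gamma and normal inverse Gaussian noises.

\begin{Theorem}\label{thm:lower}
Let $H\in(0,1)$ and let the noise be admissible and conditionally Gaussian. The laws $P_\alpha$ of the $N$ observed coordinates satisfy
\[
d_{TV}(P_\alpha,P_{\alpha'})\le5\sqrt N\,|\log(\alpha/\alpha')| .
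\]
Consequently $R_N\ge c/N$, and $R_N\asymp1/N$ if $H\ne1/2$.
\end{Theorem}

\begin{proof}
Let $\mu$ be the image of $ds\,dx\,\rho_0(dw)$ under $(s,x,w)\mapsto w\mathbf g(s,x)$. Given a Poisson process $\{v_i\}$ with intensity $\tau\mu$, we may realize $S_\tau$ as $\Sigma^{1/2}Z$, where
\[
\Sigma=\tau Q+\sum_iv_iv_i^\top
\]
and $Z$ is an independent standard normal vector. The matrix $\Sigma$ is almost surely invertible. Indeed, split the Poisson process into $N$ independent parts of equal intensity. Starting from the range of $Q$, each part enlarges any proper span obtained so far, by \eqref{eq:ND}.

We shall prove, for smooth compactly supported $\phi$ with $|\phi|\le1$, that
\begin{equation}\label{eq:deriv}
\Bigl|\tau\frac d{d\tau}\E\phi(S_\tau)\Bigr|\le8\sqrt N .
\end{equation}
Replacing $(Q,\mu)$ by $(\tau Q,\tau\mu)$, we may take $\tau=1$.

\emph{Step 1: leverages.} Write
\[
q_{vw}=\langle v,\Sigma^{-1}w\rangle,\qquad q_v=q_{vv},\qquad \Delta_{vw}=(1+q_v)(1+q_w)-q_{vw}^2,
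\]
and put $\Sigma^v=\Sigma+vv^\top$ and $l(\Sigma,v)=q_v/(1+q_v)$. The matrix inversion formula gives
\begin{gather}
\langle v,(\Sigma^v)^{-1}v\rangle=l(\Sigma,v),\qquad \langle v,(\Sigma^v+ww^\top)^{-1}w\rangle=q_{vw}/\Delta_{vw},\notag\\
l(\Sigma,w)-l(\Sigma^v,w)=\frac{q_{vw}^2}{(1+q_w)\Delta_{vw}} .\label{eq:dl}
\end{gather}
Since $\sum_iv_iv_i^\top\preceq\Sigma$, both $\sum_i\langle v_i,\Sigma^{-1}v_i\rangle$ and $\sum_{i,j}\langle v_i,\Sigma^{-1}v_j\rangle^2$ are at most $N$. By (P1),
\begin{equation}\label{eq:lev}
\E\int l(\Sigma,v)\,\mu(dv)\le N,\qquad \E\iint\frac{q_{vw}^2}{\Delta_{vw}^2}\,\mu(dv)\mu(dw)\le N .
\end{equation}
The variable $\int l(\Sigma,v)\mu(dv)$ is also square integrable. To see this, write $\Sigma=\Sigma_1+\Sigma_2$ with independent, identically distributed halves. As $l$ decreases in $\Sigma$, the second moment is at most $(\E\int l(\Sigma_1,v)\mu(dv))^2\le4N^2$.

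\emph{Step 2: decomposition.} Let $\bar\phi(\Sigma)$ be the mean of $\phi$ under $\mathcal N(0,\Sigma)$, and put $h(\Sigma,v)=\min(1,2q_v)$. The generator of $S$ expresses the derivative in \eqref{eq:deriv} as $I_1+I_2+I_3$, where
\begin{align*}
I_1&=\tfrac12\E\tr\bigl(Q\nabla^2\phi(S_1)\bigr),\\
I_2&=\E\int\bigl(\bar\phi(\Sigma^v)-\bar\phi(\Sigma)\bigr)\bigl(1-h(\Sigma,v)\bigr)\mu(dv),\\
I_3&=\E\int\bigl(\bar\phi(\Sigma^v)-\bar\phi(\Sigma)\bigr)h(\Sigma,v)\,\mu(dv).
\end{align*}
Let $\tilde Q=\Sigma^{-1/2}Q\Sigma^{-1/2}\preceq\mathrm{Id}$. Gaussian integration by parts gives
\[
|I_1|\le\tfrac12\E|\langle Z,\tilde QZ\rangle-\tr\tilde Q|\le\sqrt{N/2}.
\]

Only vectors with $q_v\le1/2$ contribute to $I_2$. Let $r_v$ be the density of $\mathcal N(0,\Sigma^v)$ with respect to $\mathcal N(0,\Sigma)$, evaluated at $S_1$. For $q_v,q_w\le1/2$, a Gaussian integral gives
\[
\E\bigl[(r_v-1)(r_w-1)\mid\Sigma\bigr]=(1-q_{vw}^2)^{-1/2}-1\le q_{vw}^2\le\Bigl(\frac94\Bigr)^2\frac{q_{vw}^2}{\Delta_{vw}^2}.
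\]
Since $I_2=\E[\phi(S_1)\int(r_v-1)(1-h)\,d\mu]$, the Cauchy--Schwarz inequality and \eqref{eq:lev} give $|I_2|\le\frac94\sqrt N$.

By (P1), $I_3=\E[\bar\phi(\Sigma)\,\Xi]$, where
\[
\Xi=\sum_ih(\Sigma-v_iv_i^\top,v_i)-\int h(\Sigma,v)\mu(dv).
\]
Expand $\Xi^2$ and apply (P1). All terms are finite by Step 1, because $h\le3l$ and $h$ decreases in $\Sigma$. The result is the usual isometry for Poisson Skorokhod integrals:
\[
\E\Xi^2=\E\int h^2d\mu+\E\iint\bigl[h(\Sigma^v,w)-h(\Sigma,w)\bigr]\bigl[h(\Sigma^w,v)-h(\Sigma,v)\bigr]\mu(dv)\mu(dw).
\]
As a function of $l$, $h$ is $\frac92$-Lipschitz. By \eqref{eq:dl} and $q_{vw}^2\le q_vq_w$, the product of the two brackets is at most $\frac{81}4q_{vw}^2/\Delta_{vw}^2$. Hence $\E\Xi^2\le(3+\frac{81}4)N$, and $|I_3|\le5\sqrt N$. This proves \eqref{eq:deriv}.

\emph{Step 3: conclusion.} Integrating \eqref{eq:deriv} gives $d_{TV}(S_\tau,S_{\tau'})\le4\sqrt N|\log(\tau/\tau')|$. Conditioning on $\Sigma$ gives
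\[
d_{TV}(aS_\tau,S_\tau)\le d_{TV}(aZ,Z)\le\sqrt N|\log a|\qquad(a>0),
\]
because the score for $\log a$ is $|Z|^2-N$. Together with Proposition \ref{prop:levy}, this proves the bound on $d_{TV}(P_\alpha,P_{\alpha'})$. Le Cam's two-point inequality $R_N\ge\frac18(\alpha-\alpha')^2(1-d_{TV}(P_\alpha,P_{\alpha'}))$, with $|\alpha-\alpha'|=c/\sqrt N$, gives $R_N\ge c/N$. The last assertion follows from Theorem \ref{thm:frac}.
\end{proof}

\subsection{Bounded domains}
Replace the torus by a bounded domain $\mathcal O\subset\R^d$ with smooth boundary, and let $(e_k,\theta_k)$ be the Dirichlet eigenpairs. We observe the $N\asymp K^d$ coordinates with $\theta_k\le K^2$, for large $K$. Constants may now depend on $\mathcal O$.

\begin{Theorem}\label{thm:domain}
On $\mathcal O$, Theorem \ref{thm:lower} holds unchanged. If $H\ne1/2$ and the noise is admissible and symmetric, then $R_N\le C/N$.
\end{Theorem}

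\begin{proof}
The proofs of Proposition \ref{prop:levy} and Theorem \ref{thm:lower} do not use the geometry.

For the upper bound, fix a ball $\mathcal O'\subset\mathcal O$ at distance $2\varepsilon>0$ from the boundary. Define $U$ with $\sqrt{\theta_k}$ in place of $|k|$, and let $\hat\chi(u)$ be the average of $e^{iuU}$ over $\mathcal O'$. The function $p(r,y-x)$ is replaced by the kernel $p(r;y,x)$ of $K^{-d}m_r(\sqrt{-A}/K)$.

We use finite propagation speed as in \cite{CGT}. Split the Fourier transform of the even function $m_r(\cdot/K)$ on $\R$ by a smooth even cutoff that is supported in $(-\varepsilon,\varepsilon)$ and equals $1$ near zero. For $y\in\mathcal O'$, the first part has the same kernel on $\mathcal O$ as on $\R^d$, and this kernel vanishes for $|x-y|>\varepsilon$. The second part is a multiplier bounded by $C_jg_*(r)K^{-j}(1+|w|)^{-j}$ for every $j$. Domination by the free heat kernel gives $\sum_{\theta_k\le t}e_k(x)^2\le Ct^{d/2}$. So the kernel of the second part is $O(g_*(r)K^{-j})$ in both geometries. Therefore
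\[
p(r;y,x)=p_0(r,y-x)+O(g_*(r)K^{-j})\qquad(y\in\mathcal O',\ x\in\mathcal O),
\]
where $p_0(r,x)=1_{|x|\le\varepsilon}(2\pi)^{-d}\int_{\R^d}m_r(w)\cos(Kw\cdot x)\,dw$.

The kernel $p_0$ satisfies both bounds of Step 1 in the proof of Theorem \ref{thm:frac}. Define $\chi_\tau$, $c_0$ and $\gamma$ using $p_0$. Step 3 of that proof then applies. The kernel $p(r;y,x)$ satisfies \eqref{eq:p} with $|y-x|$ in place of $|x|$, so Step 2 gives $\var\hat\chi(u)\le C/N$.

It remains to bound the bias. For symmetric noise, $\psi\ge0$ and $\sqrt\psi$ is subadditive. By Minkowski's inequality and \eqref{eq:S}, the square roots of $-\log\E e^{iuU(y)}$ and $-\log\chi_\tau(u)$ differ by at most
\[
C\bigl(K^{-2}\Psi(\lambda K^{-j})\bigr)^{1/2}\le CK^{(d-j\beta)/2}.
\]
For large $j$ this gives $|\E\hat\chi(u)-\chi_\tau(u)|\le C/N$, and the proof ends as before.
\end{proof}

\section{Estimation in non-stationary case}\label{sec:nonstat}

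We return to the torus. The solution of \eqref{eq:spde} with initial coordinates $x_k(0)$ is
\begin{equation}\label{eq:nonstat}
x_k(t)=z_k(t)+e^{-\alpha\theta_kt}\bigl(x_k(0)-z_k(0)\bigr).
\end{equation}
We observe $x_k(1)$ for $0<|k|\le K$. The initial condition is unknown and may depend on the noise. We assume only that
\begin{equation}\label{eq:init}
\log^+\bigl(|x_k(0)|/\sigma_k\bigr)=o(\theta_k)\quad\text{almost surely as }|k|\to\infty .
\end{equation}

\begin{Theorem}\label{thm:nonstat}
Let the noise be admissible.
\begin{enumerate}
\item[(a)] Suppose that $H\ne1/2$, or that $H=1/2$ and \eqref{eq:S} holds. Under \eqref{eq:init}, the estimator \eqref{eq:est1} computed from $(x_k(1))$ satisfies $\hat\alpha_N-\alpha=O_\PP(N^{-1/2})$.
\item[(b)] Let $H=1/2$. An estimator that is weakly consistent for all $\alpha\in[\alpha_1,\alpha_2]$ and all initial conditions satisfying \eqref{eq:init} exists if and only if $\sigma_0>0$ or $\rho(\R)=\infty$.
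\end{enumerate}
\end{Theorem}

The proof is given in the Appendix.

\begin{Example}
Take compound Poisson noise with centred normal jumps. If $H=1/2$, a stationary snapshot has minimax risk between $c/N$ and $C(\log N)^3/N$. A snapshot of the solution started from zero admits no consistent estimator, so the information in the stationary case comes from the remote past. If $H\ne1/2$, past impulses continue to force the equation, and the rate $N^{-1/2}$ is attained in both cases.
\end{Example}

\section{Comparison to other estimators}\label{sec:comp}

\subsection{Weighted minimum-contrast estimator}
Let $L$ be centred with finite variance, and normalize it so that the $L_k^H$ have the covariance of standard fractional Brownian motions. For one stationary snapshot, the estimator of \cite{Kriz} is
\[
\alpha_N^*=Y_N^{-1/(2H)},\qquad Y_N=\frac1{NH\Gamma(2H)}\sum_{0<|k|\le K}\theta_k\xi_k^2 .
\]
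The identity $\E Y_N=\alpha^{-2H}$ depends only on the covariance, so it remains true. The law of large numbers does not.

\begin{Proposition}
Let $\varpi=\sigma_0^2/(\sigma_0^2+\int z^2\rho(dz))$. Then $Y_N\to\varpi\alpha^{-2H}$ in probability. Hence $\alpha^*_N$ is consistent if and only if $L$ is Gaussian.
\end{Proposition}

\begin{proof}
The statistic $\sqrt{Y_N}$ is a norm of $\xi$. For the Gaussian part of $\xi$, the square of this norm tends to $\varpi\alpha^{-2H}$ by the law of large numbers. It remains to show that the norm of the jump part tends to zero in probability. Use the variables $(s,x,z)$ of Proposition \ref{prop:levy}, and split this part in three.

The jumps with $|z|\le\varepsilon$ give an expected squared norm of at most $C\int_{|z|\le\varepsilon}z^2\rho(dz)$. The jumps with $|z|>\varepsilon$ and $s>s_0$ give at most $CN^{-1}\sum_k\int_{\theta_ks_0}^\infty g^2$, which tends to zero. The remaining jumps are absent with probability at least $1-\tau s_0\rho(|z|>\varepsilon)$, and their compensator vanishes because $\int e_k=0$. Let $N\to\infty$, then $s_0\to0$, and then $\varepsilon\to0$.
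\end{proof}

\begin{Remark}\label{rem:cov}
No estimator is uniformly consistent over all noises with a given covariance. Fix $\varpi\in(0,1)$, and let the remaining variance come from symmetric jumps $\pm z_0$ occurring at a rate proportional to $z_0^{-2}$. For fixed $N$, the jump part of $\xi$ tends to zero in probability as $z_0\to\infty$, because $\int\min(z_0^{-2},g^2)\to0$. The law of $\xi$ then converges in total variation to that of a purely Gaussian snapshot with drift $\alpha\varpi^{-1/(2H)}$.
\end{Remark}

\subsection{Likelihood and least-squares estimators}
The estimators of \cite{HR,CLP,KS} use Gaussian coordinates observed continuously in time, and such data permit rates faster than $N^{-1/2}$. This does not conflict with Theorem \ref{thm:lower}, which concerns a single observation time. Our upper bounds hold for any sampling scheme that includes one stationary snapshot. For Gaussian noise, Theorem \ref{thm:frac} recovers the discrete-time rate of \cite{PR,Kriz}.

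\appendix
\section{Proofs from Section \ref{sec:nonstat}}

\begin{proof}[Proof of Theorem \ref{thm:nonstat}]
We use only the band $K/2\le|k|\le K$, and first show that $\sum\xi_k^2=O_\PP(N)$ on this band.

All the functions $e_k$ have the same distribution under $dx$. So the $k$-th coordinate of $S_\tau$ has the law of one fixed real L\'evy process at time $\tau/\theta_k$, and these laws are tight. On the band, $|g(\theta_ks)|\le Cg_*(K^2s/8)$. Delete the jumps with $|z|g_*(K^2s/8)>1$. Their expected number is at most $8\tau\Psi(1)K^{-2}$, so with probability tending to one nothing changes. The resulting coordinates have variances $O(K^{-2})$, and by tightness their means are bounded. This proves the claim, and by stationarity it also holds at time $0$.

Put $\xi'_k=\theta_k^\kappa x_k(1)/\sigma_k$ and $a=\alpha_1/20$. On the band, \eqref{eq:nonstat} and \eqref{eq:init} give
\begin{equation}\label{eq:pert}
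|\xi'-\xi|=O_\PP\bigl(e^{-4aK^2}\bigr).
\end{equation}

(a) By \eqref{eq:S}, $\lambda_K$ grows at most polynomially in $K$. So the statistic $Y$ is a Lipschitz function of $\xi$, with a constant that is polynomial in $K$. By \eqref{eq:pert}, replacing $\xi$ by $\xi'$ changes $Y$ by $o_\PP(N^{-1/2})$. The assertion follows from Steps 2 and 3 in the proof of Theorem \ref{thm:frac}.

(b) Suppose that $\sigma_0=0$ and $\rho(\R)<\infty$, and start the solution from zero. With probability $e^{-\rho(\R)}$ there is no jump during $[0,1]$. Since $\int e_k=0$, all $x_k(1)$ then vanish, whatever $\alpha$ is. So no estimator is consistent.

In every other case $\psi_*(u)\to\infty$ as $u\to\infty$. Use the block \eqref{eq:block} with $k^0=(\lceil K/2\rceil,0,\dots,0)$. Let $h=h_K\to\infty$ so slowly that
\[
h\le\frac K{4\sqrt d},\qquad n^2=o\bigl(\psi_*(e^{aK^2})\bigr).
\]
For large $K$ this block lies in the band. By the proof of Theorem \ref{thm:white}, $\tilde\tau(\xi)\to\tau$ in probability. In view of \eqref{eq:lip} and \eqref{eq:pert}, it suffices to show that $\|B\|^{1/2}\le e^{2aK^2}$ for large $K$.

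Suppose that this fails, and let $u$ be a unit eigenvector for the largest eigenvalue of $B$. For $s\le a$, the function $\langle u,\mathbf g(s,\cdot)\rangle$ has $L^2$ norm at least $e^{-aK^2}$. Its supremum is at most $\sqrt n$ times its $L^2$ norm. Hence its modulus is at least half its $L^2$ norm on a set of measure at least $3/(4n)$. The trace bound in \eqref{eq:iso} now gives
\[
\frac n{\tau_*}\ge2\delta n\ge\int_0^a\!\!\int\psi_*\bigl(\|B\|^{1/2}\langle u,\mathbf g(s,x)\rangle\bigr)\,dx\,ds\ge\frac{3a}{16n}\,\psi_*\bigl(e^{aK^2}\bigr).
\]
For large $K$ this contradicts the choice of $h$.
\end{proof}

\end{document}
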